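\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\knorm}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Best Possible DC Representations\\ for Constrained Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constraint $\|x\|_0\le k$ has many DC (Difference of Convex functions) representations, and each can serve as a penalty for minimization over a convex set $C$.
Since DC algorithms return only stationary points, we ask which representation forces the stationary points closest to sparsity.
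When $C$ is a set such as a ball or an orthant, we determine the best error constant among all representations with a smooth first component.
It equals $\sqrt{k+1}$ and is attained by the quadratic representation of Tono, Takeda, and Gotoh.
We also find an optimal representation for every prescribed smoothness of the second component.
For other sets, including the budget constraint of portfolio selection, every representation fails however large the penalty parameter is.
For a compact semialgebraic $C$ of dimension at least $\max\{6,k+4\}$, we prove that some representation succeeds if and only if the $k$-sparse points of $C$ form a contractible set.
Finally, we show that the existence of such a representation is undecidable, even for $0/1$-polytopes and a fixed $k$.
\end{abstract}

\section{Introduction}
\subsection{Background}

One way to handle the constraint $\|x\|_0\le k$ is to write it as $P(x)=0$, where $P$ is a nonnegative difference of two convex functions, add $\rho P$ to the objective, and run the DC algorithm~\cite{pham}.
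Gotoh et al.~\cite{gtt} took for $P$ the sum of the $n-k$ smallest absolute values of the entries of $x\in\R^n$.
Tono et al.~\cite{ttg} described an infinite family of representations and selected
\begin{align}
P_0(x)=\|x\|_2^2-\knorm{x}_{k,2}^2,\label{eq:P0}
\end{align}
where $\knorm{x}_{k,2}^2$ is the sum of the $k$ largest squared entries.
The first component of \eqref{eq:P0} is smooth.
Under an additional convex constraint $x\in C$, a step of their Proximal DC Algorithm (PDCA) therefore needs only a projection onto $C$.

Theorem~1 of \cite{ttg} justifies this penalty through its global minimizers, whose accumulation points as $\rho\to\infty$ solve the original problem.
PDCA, however, yields stationary points, and the theorem does not say that these are even nearly sparse.
Since there are so many representations to choose from, we are led to the following question.
\begin{quote}
\emph{Given $C$, does some DC representation force all stationary points to become sparse as $\rho\to\infty$? If so, which one does it fastest?}
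\end{quote}
To our knowledge, the feasibility of stationary points in sparse optimization has so far been studied only for penalties of a prescribed form.

\subsection{Contributions}

We first treat sets $C$ that are preserved by setting entries to zero.
We normalize representations so that PDCA has the same step size for all of them, and look for the least $\Gamma$ such that each stationary point $x$ is within distance $\Gamma\|\nabla\phi(x)\|_2/(2\rho)$ of a $k$-sparse vector, where $\phi$ is the objective.
If the second component is required to have a $2(1+1/\tau)$-Lipschitz gradient, the optimum over all representations is exactly
\begin{align}
\Gamma_\tau:=\frac{k+1+\tau k}{\sqrt{k+1}}\label{eq:Gamma}
\end{align}
(Theorem~\ref{thm:optimal}).
The case $\tau=0$ puts no condition on the second component, and there \eqref{eq:P0} is optimal.
For $\tau>0$ we give an explicit optimal representation.
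In particular, a penalty whose gradient is $2$-Lipschitz loses a factor of less than two.

For general $C$, the answer is topological.
If $C$ is compact and its $k$-sparse points do not form a contractible set, then for every representation, every objective, and all large $\rho$, some stationary point stays a fixed distance from sparsity (Theorem~\ref{thm:obstruction}).
Conversely, let $C$ be compact and semialgebraic with $\dim C\ge\max\{6,k+4\}$.
If the set is contractible, there is a representation with two smooth components that forces sparsity in the limit (Theorem~\ref{thm:converse}).
No constraint qualification is needed.
No algorithm can tell the two cases apart, even when $C$ is a $0/1$-polytope and $k=77$ (Theorem~\ref{thm:undecidable}).

Section~\ref{sec:prelim} fixes the setting and reviews related work.
Section~\ref{sec:optimal} finds the optimal representations.
Section~\ref{sec:general} treats general convex sets, and Section~\ref{sec:undecidable} the decision problem.
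The two longest proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem settings}

Let $1\le k<n$. We write $\|\cdot\|$ for the $\ell_2$-norm and $\circ$ for the entrywise product, and put
\[
\Sigma:=\{x\in\R^n:\|x\|_0\le k\},\qquad d(x):=\dist(x,\Sigma),\qquad X:=C\cap\Sigma .
\]
Note that $P_0=d^2$.
The problem is to minimize $\phi$ over $X$ under the following conditions.

\begin{assumption}\label{assump}
\begin{enumerate}[(a)]
\item $C\subseteq\R^n$ is closed and convex, and $X\neq\emptyset$.
\item $\phi:\R^n\to\R$ has an $L_\phi$-Lipschitz gradient and is coercive on $C$.
\end{enumerate}
\end{assumption}

We call $C$ \emph{down-closed} if setting any entry of a point of $C$ to zero gives a point of $C$.
By convexity, $w\circ x\in C$ then holds for all $x\in C$ and $w\in[0,1]^n$.
The three applications in \cite{ttg} use the following sets.

\begin{examp}[principal component analysis]\label{ex:ball}
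The ball $\{x:\|x\|\le1\}$ is down-closed.
\end{examp}
\begin{examp}[portfolio selection]\label{ex:budget}
The hyperplane $\{x:\one^\top x=1\}$ is not down-closed.
\end{examp}
\begin{examp}[nonnegative regression]\label{ex:orthant}
For $I\subseteq\{1,\dots,n\}$, the cone $\{x:x_i\ge0\ (i\in I)\}$ is down-closed.
\end{examp}

A \emph{representation} is a pair of convex functions $p_1,p_2:\R^n\to\R$ such that $P:=p_1-p_2$ is nonnegative and vanishes exactly on $\Sigma$.
It may be tailored to $C$, but not to $\phi$ or $\rho$.
For $\rho>0$, a point $x\in C$ is \emph{stationary} for the problem $\min_C(\phi+\rho P)$ if
\begin{align}
0\in\nabla\phi(x)+\rho\big(\partial p_1(x)-\partial p_2(x)\big)+N_C(x),\label{eq:stationary}
\end{align}
where $N_C$ is the normal cone.
This is the usual notion for DC algorithms~\cite{pham}, and the one in \cite[Theorem~2]{ttg}.
When $p_1$ and $p_2$ are smooth, it is the ordinary first-order condition.

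\subsection{Existing approaches to infeasible stationary points}
\subsubsection{Case of a given penalty}

For the penalty of \cite{gtt}, Ahn et al.~\cite{ahn} and Yagishita and Gotoh~\cite{yg} gave thresholds on $\rho$ beyond which directional stationary points are sparse.
The latter work also allows certain additional constraints.
Dolgopolik~\cite{dolgopolik} gave sufficient conditions for a general exact penalty to have no infeasible stationary points.
These results do not bound what another penalty could achieve.

Optimization over a whole class of methods has been carried out for thresholding operators by Liu and Barber~\cite{lb}, who also showed that continuous operators perform worse, and for convex regularizers by Traonmilin et al.~\cite{tgv}.
Their criteria are objective value and recovery, respectively.

\subsubsection{Topological approaches}

L\"ammel and Shikhman~\cite{ls1,ls2} developed Morse theory for sparsity constraints and for one continuous reformulation of them.
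It is a classical principle that the absence of other critical points restricts the topology of the set of minimizers.
Thoma et al.~\cite{tsh} applied it to invex functions.
Boumal et al.~\cite{bcr} characterized the manifolds that occur as minimizer sets of smooth Polyak--{\L}ojasiewicz functions.
Theorem~\ref{thm:obstruction} is an application of the same principle.

The idea of using Smale's theory to construct functions without unwanted critical points appears in Koditschek and Rimon~\cite{kr}.
In Theorem~\ref{thm:converse}, the set of minimizers is prescribed and singular, and stationary points must also be excluded on the nonsmooth boundary of $C$.

\subsection{Tools}

We use two standard facts.
\begin{enumerate}
\item[(F1)] A compact triangulable subset of $\R^n$, or a finite union of compact convex sets, is a retract of one of its neighborhoods~\cite{borsuk}.
\item[(F2)] A finite union of compact convex sets is homotopy equivalent to the nerve of that family. The same holds for a finite complex covered by subcomplexes whose nonempty intersections are contractible~\cite{nerve}.
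\end{enumerate}
We also need a version of the deformation lemma for Lipschitz functions~\cite{chang}.
Here $\partial F$ and $F^\circ$ denote the Clarke subdifferential and directional derivative~\cite{clarke}.
Recall that $\partial P\subseteq\partial p_1-\partial p_2$.

\begin{lemma}\label{lem:flow}
Let $F$ be locally Lipschitz on an open set $\Omega\subseteq\R^n$, let $Z\subseteq C\cap\Omega$ be compact, and let $r:\Omega\to(0,\infty)$ be continuous. Suppose that
\begin{align}
r(x)\,\dist\big(0,\partial F(x)+N_C(x)\big)>1\qquad(x\in Z).\label{eq:slope}
\end{align}
Then there is a smooth flow on $\R^n$ that fixes each point outside $\Omega$ and maps $C$ into itself in forward time.
In $\Omega$, its speed is at most $r$ and $F$ is nonincreasing along it.
While a trajectory is in $Z$, $F$ decreases at rate at least one.
\end{lemma}

\begin{proof}
For $x\in Z$, let $g$ be the element of least norm in $\partial F(x)+N_C(x)$, and let $h=-g/\|g\|$.
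Then $\langle\zeta+\nu,h\rangle\le-\|g\|$ for all $\zeta\in\partial F(x)$ and $\nu\in N_C(x)$.
Hence $h$ lies in the closure of $\R_+(C-x)$, and $F^\circ(x;h)<-1/r(x)$.
So there are $s>0$ and $y\in C$ with
\[
\|s(y-x)\|<r(x),\qquad F^\circ(x;s(y-x))<-1 .
\]
By upper semicontinuity, both inequalities persist near $x$ with the same $s$ and $y$.

Cover $Z$ by finitely many such neighborhoods in $\Omega$.
Take smooth $\lambda_j\ge0$ with compact supports in them, such that $\sum_j\lambda_j\le1$ with equality on $Z$.
The field $v(x)=\sum_j\lambda_j(x)s_j(y_j-x)$ belongs to $\R_+(C-x)$ at each $x\in C$, so its forward flow preserves $C$ by Nagumo's theorem.
The remaining claims follow from the sublinearity of $F^\circ(x;\cdot)$.
\end{proof}

The distance in \eqref{eq:slope} is lower semicontinuous.
Thus, if it is positive on $Z$, a large constant $r$ satisfies \eqref{eq:slope}.

\section{Optimal DC representation for down-closed sets}\label{sec:optimal}
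\subsection{Main idea}

Suppose that $\nabla p_1$ is Lipschitz.
After rescaling $P$ and $\rho$, we may take its Lipschitz constant to be $2$.
Adding the convex function $\|x\|^2-p_1$ to both components then changes neither $P$ nor \eqref{eq:stationary}.
We therefore let $\mathcal R_0$ be the class of representations with $p_1(x)=\|x\|^2$.
For every member, a PDCA step reads
\[
x\ \longmapsto\ \proj_C\left(\frac{L_\phi x-\nabla\phi(x)+\rho s}{L_\phi+2\rho}\right),\qquad s\in\partial p_2(x),
\]
so equal values of $\rho$ mean equal step sizes.

For $\tau>0$, let $\mathcal R_\tau\subseteq\mathcal R_0$ consist of the representations in which $p_2$ has a $2(1+1/\tau)$-Lipschitz gradient.
The class $\mathcal R_1$ corresponds to $\nabla P$ being $2$-Lipschitz.
Smoothness of the second component is useful in its own right; for instance, it is assumed in the proof of whole-sequence convergence in \cite{wcp}.

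For $P\in\mathcal R_0$, let $\Gamma(P,C)\in[0,\infty]$ be the least $\Gamma$ such that
\[
d(x)\le\frac{\Gamma}{2\rho}\,\|\nabla\phi(x)\|
\]
for all $\phi$, all $\rho>0$, and all stationary $x$.
With $U(x):=x-\frac12\partial p_2(x)$, this condition is equivalent to
\begin{align}
d(x)\le\Gamma\|u+\nu\|\qquad\big(x\in C,\ u\in U(x),\ \nu\in N_C(x)\big).\label{eq:EB}
\end{align}
Indeed, \eqref{eq:stationary} says that $\nabla\phi(x)=-2\rho(u+\nu)$ for some such $u,\nu$, and any prescribed gradient at $x$ is realized by an objective $\frac12\|\cdot-a\|^2$.

Let $Q:=\{q\in[0,1]^n:\one^\top q=n-k\}$, so that $d(x)^2=\min_{q\in Q}\sum_iq_ix_i^2$.
For $\tau\ge0$ we define
\begin{align}
P_\tau(x):=\min_{q\in Q}\sum_{i=1}^nw(q_i)\,x_i^2,\qquad w(t):=\frac{t}{1+\tau-\tau t}\in[0,1].\label{eq:Ptau}
\end{align}
For $\tau=0$ this is \eqref{eq:P0}.
The functions \eqref{eq:Ptau} come from known constructions.
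They are smoothings of Lasry--Lions type~\cite{ll,stp}.
Moreover, $\|x\|^2+\tau P_\tau(x)$ is a squared box norm of McDonald et al.~\cite{mps}, for which the minimizing weights can be found in $\mathrm O(n\log n)$ time.
What we prove is their optimality.

\begin{thm}\label{thm:optimal}
Let $C$ be down-closed with nonempty interior, and let $\tau\ge0$.
Then $P_\tau\in\mathcal R_\tau$ and
\[
\min_{P\in\mathcal R_\tau}\Gamma(P,C)=\Gamma(P_\tau,C)=\frac{k+1+\tau k}{\sqrt{k+1}} .
\]
\end{thm}

The theorem covers Examples~\ref{ex:ball} and~\ref{ex:orthant}.
The competitors $P$ need not be symmetric or homogeneous, so there is no fixed point at which to test \eqref{eq:EB}.
We find a suitable point by a minimax argument for $P(x)/\|x\|^2$.

\subsection{Proof of the upper bound}

The function $p_2=\|x\|^2-P_\tau=\max_{q\in Q}\sum_i(1-w(q_i))x_i^2$ is convex.
We have $P_\tau(x)=0$ if and only if some $q\in Q$ vanishes on the support of $x$, that is, if and only if $x\in\Sigma$.
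For $\tau>0$, the function
\[
\Big(1+\frac1\tau\Big)\|x\|^2-p_2(x)=\frac{1+\tau}{\tau}\min_{q\in Q}\sum_i\frac{x_i^2}{1+\tau-\tau q_i}
\]
is a partial minimum of a jointly convex function, so it is convex.
Thus $P_\tau\in\mathcal R_\tau$.

By Danskin's theorem, each $u\in U(x)$ has the form $u_i=w(q_i)x_i$ for a minimizer $q$ in \eqref{eq:Ptau}.
No convex hull is needed, because $w$ is linear if $\tau=0$ and $U(x)$ is a singleton if $\tau>0$.
For $x\in C$, down-closedness gives $x-u\in C$.
Hence $\langle\nu,u\rangle\ge0$ and $\|u+\nu\|\ge\|u\|$ for all $\nu\in N_C(x)$.
It remains to prove $d(x)\le\Gamma_\tau\|u\|$.

Let $J=\{i:q_i=1\}$ and $M=\{i:0<q_i<1\}$.
Then $u_J=x_J$, and $j:=\sum_{i\in M}q_i=n-k-|J|$ is an integer.
If $M=\emptyset$, then $d(x)\le\|x_J\|\le\|u\|$, and we are done.
Otherwise $1\le j<|M|\le k+j$.
Optimality of $q$ makes $w'(q_i)x_i^2$ constant on $M$, and $w'(t)=(1+\tau)/(1+\tau-\tau t)^2$.
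So there is $z\ge0$ with
\[
|x_i|=z(1+\tau-\tau q_i),\qquad |u_i|=zq_i\qquad(i\in M).
\]
By the Cauchy--Schwarz inequality, $\|u_M\|^2\ge z^2j^2/(k+j)\ge z^2j/(k+1)$.

Let $M'\subseteq M$ index the $j$ largest weights in $M$.
After removal of the $j-1$ largest, at most $k+1$ weights remain in $M$, and their sum is at least one.
Hence $q_i\ge1/(k+1)$ on $M'$, which gives $|x_i|\le z\Gamma_\tau/\sqrt{k+1}$ there.
Since $|J\cup M'|=n-k$ and $\Gamma_\tau\ge1$,
\[
d(x)^2\le\|x_J\|^2+\|x_{M'}\|^2\le\|u_J\|^2+\Gamma_\tau^2\,\frac{z^2j}{k+1}\le\Gamma_\tau^2\|u\|^2 .
\]
This proves $\Gamma(P_\tau,C)\le\Gamma_\tau$.

\subsection{Proof of the lower bound}

We begin with inequalities valid for every representation in the class.

\begin{proposition}\label{prop:pointwise}
For $P\in\mathcal R_\tau$, $x\in\R^n$, and $u\in U(x)$,
\begin{gather}
(1+\tau)\big(P(x)+\tau\|u\|^2\big)\le d(x+\tau u)^2,\label{eq:key}\\
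\|u\|^2\le P(x)\le P_\tau(x).\label{eq:sandwich}
\end{gather}
\end{proposition}

\begin{proof}
Let $y\in\Sigma$.
Since $p_2\le\|\cdot\|^2$ with equality at $y$, we have $\partial p_2(y)=\{2y\}$.
Also $2(x-u)\in\partial p_2(x)$.
The subgradient inequality (if $\tau=0$), or its standard strengthening for smooth convex functions (if $\tau>0$), gives
\[
p_2(x)\ge\|y\|^2+2\langle y,x-y\rangle+\frac{\tau}{1+\tau}\|x-u-y\|^2 .
\]
This rearranges to $(1+\tau)(P(x)+\tau\|u\|^2)\le\|x+\tau u-y\|^2$, which proves \eqref{eq:key}.

For any $q\in Q$, \eqref{eq:key} and maximization over each $u_i$ yield
\[
(1+\tau)P(x)\le\sum_i\big(q_i(x_i+\tau u_i)^2-\tau(1+\tau)u_i^2\big)\le(1+\tau)\sum_iw(q_i)x_i^2 .
\]
Thus $P\le P_\tau$.
Finally, convexity of $p_2$ gives $0\le P(x+h)\le P(x)+2\langle u,h\rangle+\|h\|^2$ for all $h$, and we take $h=-u$.
\end{proof}

Now let $P\in\mathcal R_\tau$ satisfy \eqref{eq:EB} with $\Gamma<\infty$. We show that $\Gamma\ge\Gamma_\tau$.

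\paragraph{Step 1: the set $C$ near the origin.}
Changing the signs of coordinates preserves $\Sigma$ and $\mathcal R_\tau$, so we may assume that $C$ contains a vector with positive entries.
Let $I$ be the set of $i$ such that $x_i\ge0$ throughout $C$.
By down-closedness, $C$ contains $0$, a positive multiple of each unit vector $e_i$, and a negative multiple of $e_i$ for each $i\notin I$.
So $C$ agrees with $\{x:x_I\ge0\}$ on a ball $\{\|x\|<2r_0\}$.
In particular,
\begin{align}
\nu\circ x=0\qquad\big(x\in C,\ \|x\|\le r_0,\ \nu\in N_C(x)\big).\label{eq:compl}
\end{align}

\paragraph{Step 2: almost radial subgradients.}
Put $R(x):=P(x)/\|x\|^2$ for $x\ne0$, and $c_0:=1/(k+1+\tau k)$.
Take $q_i=1/(k+1)$ for $i\le k+1$ and $q_i=1$ otherwise in \eqref{eq:Ptau}.
With \eqref{eq:sandwich}, this shows that $R\le c_0$ on vectors supported in $\{1,\dots,k+1\}$.

By \eqref{eq:EB} and \eqref{eq:sandwich}, $d(x/\|x\|)\le\Gamma\sqrt{R(x)}$ on $C\setminus\{0\}$.
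Let $\Sigma^1$ be the set of unit vectors in $\Sigma$, and fix by (F1) a neighborhood that retracts onto $\Sigma^1$.
Choose $\varepsilon\in(0,c_0)$ so that $x/\|x\|$ is in this neighborhood whenever $x\in C\setminus\{0\}$ and $R(x)\le\varepsilon$.
We claim that for every $\eta>0$ there is $x\in C$ with
\begin{align}
0<\|x\|\le r_0,\quad\varepsilon\le R(x)\le c_0,\quad\|x\|\dist\big(0,\partial R(x)+N_C(x)\big)\le\eta .\label{eq:PS}
\end{align}

Suppose that this fails for some $\eta$.
Apply Lemma~\ref{lem:flow} with $F=R$, $\Omega=\R^n\setminus\Sigma$, $r(x)=\|x\|/\eta$, and
\[
Z=\{x\in C:\ r_0e^{-2c_0/\eta}\le\|x\|\le r_0,\ \varepsilon\le R(x)\le c_0\}.
\]
Run the flow for time $c_0$, starting from the spherical $k$-simplex
\[
\Delta=\{x\ge0:\ x_i=0\ (i>k+1),\ \|x\|=r_0e^{-c_0/\eta}\}\subseteq C .
\]
Norms change by a factor of at most $e^{c_0/\eta}$, so a trajectory remains in $Z$ as long as $R\ge\varepsilon$.
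Hence $R\le\varepsilon$ at the end.
The boundary $\partial\Delta\subseteq\Sigma$ does not move.

After normalizing and retracting, we obtain a continuous map $\Delta\to\Sigma^1$ that equals $x/\|x\|$ on $\partial\Delta$.
But $\Sigma^1$ is a simplicial complex of dimension $k-1$, namely a skeleton of the cross-polytope.
The image of $\partial\Delta$ is a nonzero reduced $(k-1)$-cycle in it, and so it cannot be a boundary.
This contradiction proves the claim.

\paragraph{Step 3: passing to the limit.}
We have $\partial R(x)\subseteq2(U(x)-R(x)x)/\|x\|^2$.
So \eqref{eq:PS} provides $u\in U(x)$ and $\nu\in N_C(x)$ with $\|u+\nu-R(x)x\|\le\eta\|x\|/2$.
Also $\|u\|\le\|x\|$ by \eqref{eq:sandwich}.
Along a sequence $\eta\to0$, we may therefore assume that $(x,u,\nu)/\|x\|\to(\bar x,\bar u,\bar\nu)$ and $R(x)\to c\in[\varepsilon,c_0]$.
By \eqref{eq:compl} and \eqref{eq:EB},
\[
\|\bar x\|=1,\qquad\bar u=c\bar x-\bar\nu,\qquad\bar\nu\circ\bar x=0,\qquad d(\bar x)\le\Gamma c .
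\]
Divide \eqref{eq:key} by $\|x\|^2$ and take the limit.
Since $\bar x$ and $\bar\nu$ have disjoint supports,
\begin{align*}
(1+\tau)\big(c+\tau c^2+\tau\|\bar\nu\|^2\big)&\le d\big((1+\tau c)\bar x-\tau\bar\nu\big)^2\\
&\le(1+\tau c)^2\Gamma^2c^2+\tau^2\|\bar\nu\|^2 .
\end{align*}
The coefficient of $\|\bar\nu\|^2$ on the left is at least that on the right. Therefore
\[
\Gamma^2\ge\frac{1+\tau}{c(1+\tau c)}\ge\frac{1+\tau}{c_0(1+\tau c_0)}=\frac{(k+1+\tau k)^2}{k+1}.
\]
This completes the proof of Theorem~\ref{thm:optimal}.\qed

\begin{rem}
The smoothness of $P_\tau$ cannot be raised to $C^2$.
If $P\in\mathcal R_0$ is $C^2$, its Hessian at $0$ is positive semidefinite with zero diagonal, so $P(x)=o(\|x\|^2)$.
Then $d^2\le\Gamma^2P$ fails on every set $C$ in Theorem~\ref{thm:optimal}, and $\Gamma(P,C)=\infty$.
\end{rem}

\begin{rem}\label{rem:ties}
For $P_0$ one may strengthen \eqref{eq:stationary} by allowing only $q\in\{0,1\}^n$, which gives the subgradients listed in \cite{ttg}.
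The upper bound then holds with constant $1$, as in the case $M=\emptyset$ above.
For a smooth penalty there is no such distinction, and Theorem~\ref{thm:optimal} shows that its constant exceeds $\sqrt{k+1}$ however slight the smoothing is.
\end{rem}

\section{DC representations for general convex sets}\label{sec:general}

For compact $C$, we call a representation \emph{consistent on $C$} if, for every $\phi$, every sequence of stationary points with $\rho\to\infty$ has all its accumulation points in $\Sigma$.
This is equivalent to
\begin{align}
0\notin\partial p_1(x)-\partial p_2(x)+N_C(x)\qquad(x\in C\setminus\Sigma).\label{eq:consistent}
\end{align}
For necessity, take $\phi=0$.
For sufficiency, divide \eqref{eq:stationary} by $\rho$ and pass to the limit.

The representation $P_0$ is consistent whenever $0\in C$, because then $\langle u+\nu,x\rangle\ge\langle u,x\rangle=P_0(x)$.
On other sets the choice of representation can matter.
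For $k=1$ and $C=\{1\}\times[0,2]$, $P_0$ violates \eqref{eq:consistent} at $(1,2)$, whereas the smooth penalty $x_1^2x_2^2/(x_1^2+x_2^2)$ satisfies it.

\subsection{An obstruction common to all representations}

\begin{thm}\label{thm:obstruction}
Suppose that $C$ is compact and $X$ is not contractible.
For every representation there is $\delta>0$ with the following property.
For every $\phi$ and every $\rho>2\max_C|\phi|/\delta$, some stationary point $x$ has $P(x)\ge\delta$.
\end{thm}

\begin{proof}
By (F1) and compactness, there is $\delta>0$ such that $\{x\in C:P(x)\le2\delta\}$ retracts onto $X$.
Suppose that $Z=\{x\in C:P(x)\ge\delta\}$ contains no stationary point.
Apply Lemma~\ref{lem:flow} with $F=P+\phi/\rho$ and $\Omega=\R^n\setminus\Sigma$.
By time $t=\max_CF-\min_CF+1$, every trajectory in $C$ has visited $\{P<\delta\}$.
From that moment on, it satisfies $F<3\delta/2$ and hence $P<2\delta$.
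The time-$t$ map fixes $X$, so composing it with the retraction makes $X$ a retract of the convex set $C$.
Then $X$ is contractible, a contradiction.
\end{proof}

The proof uses only the restriction of $P$ to $C$ and its subdifferentials there, so it also covers penalties that represent the $\ell_0$-constraint only on $C$.
We now apply it to Example~\ref{ex:budget}.

\begin{corollary}
Let $H=\{x:\one^\top x=1\}$.
\begin{enumerate}[(a)]
\item If $C\subseteq H$ is compact, convex, and contains $e_1,\dots,e_n$, then $X$ is not contractible. Hence no representation is consistent on $C$.
\item If $C=H$, then for every representation there are an objective $\phi(x)=\|x-a\|^2$ and a sequence of stationary points with $\rho\to\infty$ that has no accumulation point in $\Sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Cover $X$ by the sets $\{x\in C:x_i=0\ (i\notin S)\}$ with $|S|=k$.
Some of these sets meet if and only if their index sets $S$ meet.
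By (F2), $X$ is homotopy equivalent to the $(k-1)$-skeleton of the $(n-1)$-simplex, whose reduced homology in degree $k-1$ is nonzero.

(b) Suppose otherwise.
Then \eqref{eq:consistent} holds, since a point $a$ violating it would be stationary for $\|x-a\|^2$ and all $\rho$.
Taking $a=0$, we also find $\ell\ge1$ and $\rho_0>0$ such that all stationary points with $\rho\ge\rho_0$ have norm at most $\ell$.
Let $\psi$ be a $C^1$ function that vanishes on $(-\infty,\ell^2]$, has $0<\psi'\le1/\rho_0$ on $(\ell^2,\infty)$, and tends to infinity.

Put $C'=\{x\in H:\|x\|\le\ell\}$ and $F(x)=P(x)+\psi(\|x\|^2)$.
Then $F$ is coercive, its zero set in $H$ is $C'\cap\Sigma$, and $0\notin\partial F+N_H$ elsewhere in $H$.
For small $\delta>0$, the set $H\cap\{F\le\delta\}$ retracts onto $C'\cap\Sigma$.
Lemma~\ref{lem:flow} with $\Omega=\{F>0\}$ and $Z=H\cap\{\delta\le F\le\max_{C'}F\}$ now makes $C'\cap\Sigma$ a retract of $C'$, contrary to (a).
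\end{proof}

\subsection{Characterization of the sets with a consistent representation}

When the dimension of $C$ exceeds $k$ by a small margin, there is no other obstruction.
Recall that a set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.
Polytopes and semidefinite representable sets are of this kind.

\begin{thm}\label{thm:converse}
Let $C$ be compact, convex, and semialgebraic, with $X\ne\emptyset$ and $\dim C\ge\max\{6,k+4\}$.
The following are equivalent.
\begin{enumerate}
\item Some representation is consistent on $C$.
\item Some representation in $\mathcal R_1$ is consistent on $C$.
\item $X$ is contractible.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:converse}.
By item~2, whenever consistency is possible on such a set, it is possible with a smooth penalty whose PDCA subproblem is still a projection onto $C$.

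\section{Undecidability for a fixed sparsity level}\label{sec:undecidable}

Theorem~\ref{thm:converse} does not provide a formula for the representation.
The next result shows that no general recipe exists, even when $k$ is fixed and there are only polynomially many supports.

\begin{thm}\label{thm:undecidable}
Fix $k\ge77$.
No algorithm decides, given the vertices of a full-dimensional $0/1$-polytope $C$ with $X\neq\emptyset$, whether some representation is consistent on $C$.
\end{thm}

The proof is in Appendix~\ref{app:undecidable}. We have not tried to minimize the number $77$.

\begin{corollary}
Fix $k\ge77$.
No algorithm returns, for every such polytope, a semialgebraic representation defined over $\mathbb Q$ that is consistent whenever some representation is.
\end{corollary}

\begin{proof}
For such a representation, \eqref{eq:consistent} is a first-order sentence over the reals, and Tarski's theorem decides it.
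The algorithm would thus contradict Theorem~\ref{thm:undecidable}.
\end{proof}

\section{Conclusions}

We have compared all DC representations of the $\ell_0$-constraint by the sparsity of their stationary points.
On down-closed sets, the representation of \cite{ttg} is the best one with a smooth first component, and \eqref{eq:Gamma} gives the exact cost of smoothing the second.
On compact semialgebraic sets of sufficiently large dimension, a consistent representation exists exactly when the feasible set is contractible, and this property is undecidable.

Some cases remain open.
We have not characterized consistency when $\dim C<\max\{6,k+4\}$ or when $C$ is not semialgebraic.
We also do not know the best constant $\Gamma$ on sets that are not down-closed.

\appendix
\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Item~2 implies item~1, and item~1 implies item~3 by Theorem~\ref{thm:obstruction}.
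We assume item~3 and prove item~2.
Here ``simply connected'' includes being nonempty and path connected.
We use three classical results.

\begin{enumerate}
\item[(T1)] \emph{Triangulation} \cite[Chapter~4]{coste}.
Let $f$ be a continuous semialgebraic function on a compact semialgebraic set.
The set has a finite triangulation, compatible with finitely many given semialgebraic subsets, in which $f$ is affine on each simplex.

\item[(T2)] \emph{General position.}
Let $O$ be a simply connected open subset of a Euclidean space.
If $A$ is closed in $O$ and lies in finitely many affine subspaces of codimension at least three, then $O\setminus A$ is simply connected.

\item[(T3)] \emph{The $h$-cobordism theorem} \cite{smale}, in its form with corners \cite[Chapter~5]{wall}.
Let $W$ be a compact smooth manifold with corners, of dimension at least six.
Suppose that its boundary consists of disjoint faces $V_0,V_1$ and a side $V_s$, possibly empty, which is a product cobordism from $\partial V_0$ to $\partial V_1$.
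If $W,V_0,V_1$ are simply connected and $H_*(W,V_0;\mathbb Z)=0$, then $(W,V_0)$ is diffeomorphic to $(V_0\times[0,1],V_0\times\{0\})$.
\end{enumerate}

Let $E$ be the affine hull of $C$.
Interiors and boundaries of convex sets are taken in $E$.
We start from the polynomial
\[
f(x)=\sum_{|S|=k+1}\ \prod_{i\in S}x_i^2,
\]
which is nonnegative and vanishes exactly on $\Sigma$.
We keep $f$ near $X$ and use (T3) to replace it elsewhere.
A point $x$ of a convex set $D$ is called stationary for a smooth function $G$ on $D$ if $\langle\nabla G(x),y-x\rangle\ge0$ for all $y\in D$.

\paragraph{Step 1: low levels of $f$.}
The points of $C$ that are stationary for $f$ or for $-f$ form a semialgebraic set, hence a finite union of connected $C^1$ manifolds.
If $h$ is tangent to one of these manifolds at $x$, then both $h$ and $-h$ are tangent to $C$, so $\langle\nabla f(x),h\rangle=0$.
Thus $f$ takes finitely many values at such points.

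Triangulate $C$ by (T1), compatibly with $\partial C$.
Multiply $f$ by a constant so large that all its positive values at the above points and at the vertices exceed $10$.
Then
\begin{align}
\min_{y\in C}\langle\nabla f(x),y-x\rangle<0<\max_{y\in C}\langle\nabla f(x),y-x\rangle
\quad\text{if }x\in C,\ 0<f(x)\le10 .\label{eq:twosided}
\end{align}

In the triangulation, each point with $0<f<10$ is uniquely of the form $(1-s)x_0+sx_1$.
Here $x_0$ and $x_1$ lie in the faces of its simplex spanned by the vertices with $f=0$ and with $f>0$, respectively.
Its value is $sf(x_1)$, and $f(x_1)>10$.
Varying $s$ shows that $f$ is a trivial fibration of the pair $(C,\partial C)$ over $(0,10)$.
It also shows that $C\cap\{f\le5\}$ and $O:=C\cap\{f<10\}$ deformation retract onto $X$.
We deduce the following.
\begin{enumerate}[(i)]
\item $C\cap\{f\le5\}$ is contractible.

\item $C\cap\{3\le f\le5\}$ is simply connected.
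Indeed, it is homotopy equivalent to $O\setminus X$.
The sets $O$ and $O\setminus X$ are topological manifolds with boundary, so they are homotopy equivalent to their interiors.
Since $O$ is contractible and $X$ lies in finitely many affine subspaces of $E$ of dimension at most $k$, (T2) applies.

\item $\partial C\cap\{f\ge4\}$ is simply connected.
Indeed, it is homotopy equivalent to $\partial C\setminus X$.
Fix an interior point $o$ of $C$, and let $A$ consist of $o$ and the rays from $o$ through $X\cap\partial C$.
Then $E\setminus A$ is homeomorphic to $(\partial C\setminus X)\times(0,\infty)$.
The closed set $A$ lies in finitely many affine subspaces of dimension at most $k+1\le\dim E-3$, so (T2) applies.
\end{enumerate}

\paragraph{Step 2: transfer to smooth convex bodies.}
Let $B\subseteq C$ be a convex body sufficiently close to $C$ in the Hausdorff distance.
By \eqref{eq:twosided} and compactness,
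\begin{align}
\min_{y\in B}\langle\nabla f(x),y-x\rangle<0<\max_{y\in B}\langle\nabla f(x),y-x\rangle
\quad\text{if }x\in C,\ 1\le f(x)\le9 .\label{eq:near}
\end{align}
Moreover, the radial homeomorphism $\theta:(C,\partial C)\to(B,\partial B)$ about $o$ satisfies $|f(\theta(x))-f(x)|<1$ on $C$.

Suppose also that $\partial B$ is smooth.
By \eqref{eq:near}, neither $f|_B$ nor $f|_{\partial B}$ has a critical value in $[1,9]$.
By Ehresmann's theorem, $f$ is a smoothly trivial fibration of $(B,\partial B)$ over $[2,6]$.
Hence, in each of the following lines, the inclusion of the first set in the third is a homotopy equivalence:
\begin{gather*}
B\cap\{f\le4\}\subseteq\theta(C\cap\{f\le5\})\subseteq B\cap\{f\le6\},\\
B\cap\{f=4\}\subseteq\theta(C\cap\{3\le f\le5\})\subseteq B\cap\{2\le f\le6\},\\
\partial B\cap\{f\ge5\}\subseteq\theta(\partial C\cap\{f\ge4\})\subseteq\partial B\cap\{f\ge3\}.
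\end{gather*}
The first set is therefore a homotopy retract of the second.
By (i)--(iii), $B\cap\{f\le4\}$ is contractible, while $B\cap\{f=4\}$ and $\partial B\cap\{f\ge5\}$ are simply connected.

\paragraph{Step 3: an $h$-cobordism.}
Choose a body as in Step~2 of the form $B=\{b\le0\}\subseteq\operatorname{int}C$, where $b$ is smooth and strongly convex on $E$.
To obtain $b$, mollify the gauge of $C$ about $o$, add a small quadratic, and subtract a constant slightly below one.
For small $\varepsilon>0$, put
\[
b':=b+\varepsilon(f-5),\qquad B':=\{x\in C:b'(x)\le0\},\qquad D:=B\cap B'.
\]
Then $b'$ is strongly convex on $C$ and positive on $\partial C$, so $B'$ is a smooth convex body.
Both $B'$ and $D$ tend to $B$ as $\varepsilon\to0$.
We fix $\varepsilon$ so that all of Step~2 applies to $B'$ and \eqref{eq:near} holds with $D$ in place of $B$.
Note that $D$ agrees with $B$ on $\{f\le5\}$ and with $B'$ on $\{f\ge5\}$.

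The set $W:=D\cap\{f\ge4\}$ has the boundary faces
\[
V_0=B\cap\{f=4\},\quad V_s=\partial B\cap\{4\le f\le5\},\quad V_1=\partial B'\cap\{f\ge5\}.
\]
They meet only where $b=0$ and $f\in\{4,5\}$.
There the differentials of $b$ and $f$ on $E$ are independent, so $W$ is a manifold with corners.
By Step~2, $V_s$ is a product, and $V_0$ and $V_1$ are simply connected.

The convex set $D$ is the union of $W$ and the contractible set $D_0:=B\cap\{f\le4\}$.
These meet in $V_0$, which has a two-sided collar in $D$ by the triviality of $f$.
Excision gives $H_*(W,V_0)=H_*(D,D_0)=0$.
In particular $W$ is connected, and van Kampen's theorem gives $\pi_1(W)=\pi_1(D)=1$.

By (T3), $W\cong V_0\times[0,1]$.
Let $g:W\to[0,1]$ be the second coordinate.
At each $x\in W\setminus V_0$, decreasing this coordinate gives a curve in $D$ along which $g$ has derivative $-1$.
Since $D$ is convex,
\begin{align}
\min_{y\in D}\langle\nabla g(x),y-x\rangle<0\qquad(x\in W\setminus V_0).\label{eq:g}
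\end{align}

\paragraph{Step 4: joining $f$ and $g$.}
Both $g$ and $f-4$ are nonnegative on $W$ and vanish exactly on $V_0$, with nonzero differentials there.
Hence $g=\lambda\,(f-4)$ for a smooth positive function $\lambda$ on $W$.
On $V_0$ the two differentials are thus positive multiples of each other.
By \eqref{eq:near} for $D$ and compactness, there is $\sigma>0$ such that each $x\in W$ with $f(x)\le4+\sigma$ admits a common $y\in D$ with
\begin{align}
\langle\nabla f(x),y-x\rangle<0,\qquad\langle\nabla g(x),y-x\rangle<0 .\label{eq:common}
\end{align}

Take a smooth function $\alpha$ with $\alpha(t)=t$ for $t\le4$, $\alpha'(t)>0$ for $t<4+\sigma$, and $\alpha'(t)=0$ for $t\ge4+\sigma$.
Define
\[
G:=f\ \text{ on }D_0,\qquad G:=\alpha(f)+e^{-1/g}\ \text{ on }W\setminus V_0 .
\]
This function is smooth on $D$, because $g=\lambda(f-4)$.
It has no stationary point on $D$ at which $f\ge1$.
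This follows from \eqref{eq:near} when $f\le4$, from \eqref{eq:common} when $4<f\le4+\sigma$, and from \eqref{eq:g} when $f>4+\sigma$.

By a partition of unity, extend $G$ smoothly to $\R^n$ so that $G=f$ on $\{f\le3\}$ and $G>0$ off $\Sigma$.
For this, use $f$ on the open sets $\{f<4\}$ and $\R^n\setminus D$, and positive local extensions of $G$ on neighborhoods of points of $W$ contained in $\{f>3\}$.

\paragraph{Step 5: returning from $D$ to $C$.}
Let $\omega(x):=\dist(x,D)^2$.
It is convex with a Lipschitz gradient, and
\begin{align}
\langle\nabla\omega(x),y-x\rangle\le-\omega(x)\qquad(y\in D).\label{eq:omega}
\end{align}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.
For $\mu>0$, the function
\[
F_\mu:=G+\mu\,\psi(f)\,\omega
\]
is nonnegative, vanishes exactly on $\Sigma$, and has a locally Lipschitz gradient.
We show that, for large $\mu$, no $x\in C\setminus\Sigma$ is stationary for $F_\mu$ on $C$.

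Case 1: $0<f(x)\le1$.
Here $\nabla F_\mu(x)=\nabla f(x)$, and \eqref{eq:twosided} applies.

Case 2: $1\le f(x)\le2$.
Here $\nabla F_\mu=(1+\mu\psi'(f)\omega)\nabla f+\mu\psi(f)\nabla\omega$.
By \eqref{eq:near}, some $y\in D$ has $\langle\nabla f(x),y-x\rangle<0$.
By \eqref{eq:omega}, it also has $\langle\nabla F_\mu(x),y-x\rangle<0$.

Case 3: $f(x)\ge2$.
Suppose that such stationary points $x_\mu$ exist along a sequence $\mu\to\infty$.
By \eqref{eq:omega},
\[
\langle\nabla G(x_\mu),y-x_\mu\rangle\ge\mu\,\omega(x_\mu)\ge0\qquad(y\in D).
\]
The left-hand side is bounded, so $\omega(x_\mu)\to0$.
Any accumulation point then lies in $D$, has $f\ge2$, and is stationary for $G$ on $D$.
This contradicts Step~4.

Fix such a large $\mu$.
Let $\chi:\R^n\to[0,1]$ be smooth, compactly supported, and equal to one near $C$.
With $P_1$ from \eqref{eq:Ptau}, the function $\chi F_\mu+(1-\chi)P_1$ is nonnegative, vanishes exactly on $\Sigma$, and has a globally Lipschitz gradient.
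A small positive multiple $P$ of it has a $2$-Lipschitz gradient.
The pair $(\|x\|^2,\|x\|^2-P)$ then belongs to $\mathcal R_1$ and satisfies \eqref{eq:consistent}.\qed

\subsection{Proof of Theorem~\ref{thm:undecidable}}\label{app:undecidable}

By a theorem of Novikov, contractibility of finite simplicial complexes of dimension at most five is undecidable; see \cite[\S10]{vkf} and the appendix of \cite{tancer}.
From a nonempty such complex $K$, we construct a full-dimensional $0/1$-polytope $C\subseteq\R^n$ with $n\ge k+4$ for which $X$ is homotopy equivalent to $K$.
Theorem~\ref{thm:converse} then gives the result.

\paragraph{Step 1: a cubical model in $\R^{12}$.}
After a barycentric subdivision, the vertices $1,\dots,m$ of $K$ have colors $a(v)\in\{1,\dots,6\}$ that are distinct within each face.
For each color $a$, define a planar comb
\[
L_a:=\big([0,m]\times\{0\}\big)\ \cup\bigcup_{v:\,a(v)=a}\{v\}\times[0,1].
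\]
For $y=(y_1,\dots,y_6)\in L_1\times\dots\times L_6$, let $\sigma(y):=\{v:y_{a(v)}\in\{v\}\times(0,1]\}$, and put
\[
Y_v:=\{y:\ \sigma(y)\in K,\ y_{a(v)}=(v,1)\}.
\]
Each $Y_v$ is a finite union of cubes of the integer grid, of dimension at most five.

The intersection $\bigcap_{v\in\gamma}Y_v$ is nonempty if and only if $\gamma$ is a face of $K$.
In that case it is contractible.
Indeed, we can lower the components $y_a$ whose colors do not occur in $\gamma$ onto the bases of their combs, and this deformation retracts the intersection onto a convex set.
By (F2), $\bigcup_vY_v$ is homotopy equivalent to $K$.
Let $Y\subseteq\R^{12}$ be this union dilated by the factor six.

\paragraph{Step 2: a cover by small boxes.}
Call a box $\beta=\prod_{j=1}^{12}[l_j,r_j]\subseteq[0,6m]^{12}$ with integer endpoints \emph{small} if $\sum_j(r_j-l_j)\le5$.
Small boxes cover $Y$, and nonempty intersections of small boxes are small.
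If $\beta\cap Y$ is nonempty, it is a union of cubes of the integer grid, so it contains an integer point.

Such a set $\beta\cap Y$ is also star-shaped.
Each side of $\beta$ contains at most one multiple of six.
Let $c_j$ be that multiple if it exists, and let $c_j=l_j$ otherwise.
Every closed cube of the grid $(6\mathbb Z)^{12}$ that meets $\beta$ contains $c=(c_1,\dots,c_{12})$, as one checks in each coordinate.
Since $Y$ is a union of such cubes, $\beta\cap Y$ is star-shaped about $c$.
By (F2), $Y$ is homotopy equivalent to the nerve of the sets $\beta\cap Y$.

\paragraph{Step 3: the polytope.}
For $z\in Y\cap\mathbb Z^{12}$, let $S_z$ consist of the $72$ pairs
\[
(j,i),\qquad1\le j\le12,\quad i\in\{z_j,\dots,z_j+5\},
\]
together with $k-77$ further elements common to all $z$.
Suppose that a nonempty set $J$ of such points has a bounding box with side lengths $s_1,\dots,s_{12}$. Then
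\[
k-5+\sum_j\min\{s_j,6\}\ \le\ \Big|\bigcup_{z\in J}S_z\Big|\ \le\ k-5+\sum_js_j .
\]
So the union has at most $k$ elements if and only if $J$ lies in a small box.

Regard all the sets $S_z$ as subsets of $\{1,\dots,n\}$, with $n\ge k+4$.
Let $C$ be the convex hull of their indicator vectors $\one_{S_z}$ and of the vectors $\one,\one-e_1,\dots,\one-e_n$.
The latter make $C$ full-dimensional, and each of them has more than $k$ nonzero entries.
The support of a convex combination of nonnegative vectors is the union of the supports that receive positive weight.
Therefore
\[
X=\bigcup_{\beta\text{ small}}X_\beta,\qquad X_\beta:=\conv\{\one_{S_z}:z\in\beta\cap Y\cap\mathbb Z^{12}\}.
\]

If $\beta_1,\dots,\beta_t$ have a common point in $Y$, they have a common integer point in $Y$, so $X_{\beta_1},\dots,X_{\beta_t}$ meet.
Conversely, let $x$ lie in all of $X_{\beta_1},\dots,X_{\beta_t}$.
Choose $z\in Y\cap\mathbb Z^{12}$ with $S_z$ contained in the support of $x$.
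For each of these boxes $\prod_j[l_j,r_j]$, we obtain $[z_j,z_j+5]\subseteq[l_j,r_j+5]$ for all $j$, so the box contains $z$.
The families $\{X_\beta\}$ and $\{\beta\cap Y\}$ thus have the same nerve.
By (F2), $X$ is homotopy equivalent to $Y$, and hence to $K$.
Every step of the construction is effective.\qed

\begin{thebibliography}{99}

\bibitem{ahn}
M.~Ahn, J.-S.~Pang, and J.~Xin.
Difference-of-convex learning: directional stationarity, optimality, and sparsity.
\emph{SIAM J. Optim.}, 27, 2017.

\bibitem{nerve}
U.~Bauer, M.~Kerber, F.~Roll, and A.~Rolle.
A unified view on the functorial nerve theorem and its variations.
\emph{Expo. Math.}, 41, 2023.

\bibitem{borsuk}
K.~Borsuk.
\emph{Theory of Retracts}. PWN, 1967.

\bibitem{bcr}
N.~Boumal, C.~Criscitiello, and Q.~Rebjock.
Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares.
arXiv:2604.07972, 2026.

\bibitem{chang}
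K.-C.~Chang.
Variational methods for non-differentiable functionals and their applications to partial differential equations.
\emph{J. Math. Anal. Appl.}, 80, 1981.

\bibitem{clarke}
F.~H.~Clarke.
\emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{coste}
M.~Coste.
\emph{An Introduction to O-minimal Geometry}. Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

\bibitem{dolgopolik}
M.~V.~Dolgopolik.
A unifying theory of exactness of linear penalty functions.
\emph{Optimization}, 65, 2016.

\bibitem{gtt}
J.~Gotoh, A.~Takeda, and K.~Tono.
DC formulations and algorithms for sparse optimization problems.
\emph{Math. Program.}, 169, 2018.

\bibitem{kr}
D.~E.~Koditschek and E.~Rimon.
Robot navigation functions on manifolds with boundary.
\emph{Adv. Appl. Math.}, 11, 1990.

\bibitem{ls1}
S.~L\"ammel and V.~Shikhman.
Critical point theory for sparse recovery.
arXiv:2002.10913.

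\bibitem{ls2}
S.~L\"ammel and V.~Shikhman.
Global aspects of the continuous reformulation for cardinality-constrained optimization problems.
arXiv:2212.13422.

\bibitem{ll}
J.-M.~Lasry and P.-L.~Lions.
A remark on regularization in Hilbert spaces.
\emph{Israel J. Math.}, 55, 1986.

\bibitem{lb}
H.~Liu and R.~F.~Barber.
Between hard and soft thresholding: optimal iterative thresholding algorithms.
\emph{Inf. Inference}, 9, 2020.

\bibitem{mps}
A.~M.~McDonald, M.~Pontil, and D.~Stamos.
New perspectives on $k$-support and cluster norms.
\emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{pham}
T.~Pham Dinh and H.~A.~Le Thi.
Convex analysis approach to d.c. programming: theory, algorithms and applications.
\emph{Acta Math. Vietnam.}, 22, 1997.

\bibitem{stp}
M.~Sim\~oes, A.~Themelis, and P.~Patrinos.
Lasry--Lions envelopes and nonconvex optimization: a homotopy approach.
arXiv:2103.08533, 2021.

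\bibitem{smale}
S.~Smale.
On the structure of manifolds.
\emph{Amer. J. Math.}, 84, 1962.

\bibitem{tancer}
M.~Tancer.
Recognition of collapsible complexes is NP-complete.
\emph{Discrete Comput. Geom.}, 55, 2016.

\bibitem{tsh}
V.~Thoma, Z.~Shen, and N.~He.
On the connectedness of sublevel sets in invex optimization.
arXiv:2604.12045, 2026.

\bibitem{ttg}
K.~Tono, A.~Takeda, and J.~Gotoh.
Efficient DC algorithm for constrained sparse optimization.
arXiv:1701.08498, 2017.

\bibitem{tgv}
Y.~Traonmilin, R.~Gribonval, and S.~Vaiter.
A theory of optimal convex regularization for low-dimensional recovery.
arXiv:2112.03540, 2021.

\bibitem{vkf}
I.~A.~Volodin, V.~E.~Kuznetsov, and A.~T.~Fomenko.
The problem of discriminating algorithmically the standard three-dimensional sphere.
\emph{Russian Math. Surveys}, 29, 1974.

\bibitem{wall}
C.~T.~C.~Wall.
\emph{Differential Topology}. Cambridge University Press, 2016.

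\bibitem{wcp}
B.~Wen, X.~Chen, and T.~K.~Pong.
A proximal difference-of-convex algorithm with extrapolation.
\emph{Comput. Optim. Appl.}, 69, 2018.

\bibitem{yg}
S.~Yagishita and J.~Gotoh.
Exact penalization at d-stationary points of cardinality- or rank-constrained problem.
arXiv:2209.02315, 2022.

\end{thebibliography}
\end{document}
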